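# Curvature Beyond Down-Closedness: A Square-Root Law for Submodular Maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen and Kuhnle recently extended curvature to non-monotone submodular functions and obtained a $(1-e^{-c})/c$ approximation under down-closed constraints. We ask how far this guarantee can be improved. When $c$ is measured along the greedy trajectory, no algorithm with subexponentially many value queries does better, for any $c\ge1$. When $c$ is the global curvature of a strictly positive function, the loss falls from about $c$ to $\sqrt{c/2}+6$, and down-closedness becomes unnecessary. This guarantee holds for the multilinear relaxation of every family admitting linear optimization. It therefore holds for matroid bases, where general non-negative objectives admit no constant ratio. It is optimal up to the additive $6$: a loss of $\sqrt{c/2}$ over matroid bases requires exponentially many queries. The algorithm rests on a new inequality between the concave closure, the multilinear extension, and the Lovász extension. The inequality holds for objectives of any sign and yields an OPT-free certificate from a value oracle alone.

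## 1 Introduction

**Curvature in submodular maximization.** Curvature measures how much of its standalone value a set can lose when added to another set. For monotone submodular functions it lies in $[0,1]$. Greedy then achieves $(1-e^{-c})/c$ under a cardinality constraint [8], and the optimal ratio is $1-c/e$ [18]. Chen and Kuhnle [7] introduced a set-wise definition under which non-monotone functions have curvature above $1$. Their pruned greedy algorithms retain the ratio $(1-e^{-c})/c$, even if $c$ is measured only along the algorithm's trajectory. They leave open tight value-oracle lower bounds, as well as certificates for objectives that are not presented as a benefit minus a cost.

**When elements cannot be discarded.** Pruning requires subsets of feasible sets to be feasible. This fails when quotas must be met exactly, when every job must be assigned, or when the solution must be a spanning tree. The distinction matters. For non-negative objectives on down-closed polytopes, a ratio of $0.464$ is available without any curvature assumption [1]. Over matroid bases, Vondrák [20] ruled out every constant ratio.

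**Existing remedies and their limitations.** One remedy restricts the constraint, by requiring a fractional packing of bases [20] or a feasible point with all coordinates bounded away from $1$ [15]. These guarantees vanish in the worst case. Another requires the objective to be symmetric [13], a special case of curvature $2$. We are led to ask: *what is the best guarantee that curvature alone can provide?*

**Contributions.** The answer depends on where curvature is measured.

- **Trajectory curvature.** For every $c\ge1$, the ratio $(1-e^{-c})/c$ is optimal among all subexponential-query algorithms on instances of greedy curvature $c$ (Theorem 1). This settles the lower-bound question of [7] for its cardinality guarantee.

- **A square-root law.** For strictly positive functions of global curvature $c$, we achieve ratio $(1-\varepsilon)/(\sqrt{c/2}+6)$ without down-closedness (Theorem 4). For $c\ge8$ and small $\varepsilon$, this exceeds $(1-e^{-c})/c$. The algorithm does not need to know $c$, and its running time is independent of $c$.

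- **A matching lower bound.** For every $c>2$, ratio $\sqrt{2/c}$ requires exponentially many queries, already over the bases of a partition matroid with two parts (Theorem 5).

- **Certificates from a value oracle.** For objectives of any sign, the algorithm reports an upper bound on the optimum. Its quality is governed by a curvature computable with $O(n)$ queries (Theorem 3).

## 2 Curvature and the Limit of Greedy

Let $f:2^{\mathcal N}\to\mathbb R$ be submodular, with $n=|\mathcal N|$, and let $\mathrm{OPT}$ be its maximum over the feasible family. We call $f$ *normalized* if $f(\emptyset)=0$, and *strictly positive* if in addition $f(S)>0$ for all $S\ne\emptyset$. Running times count oracle calls and real arithmetic at unit cost. Lower bounds count only value queries, and apply to the expected value of randomized algorithms that output feasible solutions.

### 2.1 Curvature: Definitions and Basic Properties

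**Definition 1 (Curvature and greedy curvature [7]).** For normalized $f$, the *curvature* $c_f$ is the least $c$ such that

$$f(X\cup Z)-f(X)\ge(1-c)f(Z)\tag{1}$$

for all disjoint $X,Z$ with $f(Z)>0$.

Under the constraint $|S|\le k$, *greedy with pruning* runs for at most $k$ rounds. Each round adds an element of largest positive marginal, breaking ties by the ground-set order, and then repeatedly removes elements of non-positive marginal. Let $A_i$ be the set after round $i$. The *greedy curvature* $c_g$ is defined like $c_f$, using only the pairs $(X,Z)=(O^*,A_i\setminus O^*)$ with $O^*$ optimal.

**Definition 2 (Uniform curvature).** For $c>0$, a normalized $f$ has *uniform curvature at most $c$* if (1) holds for all disjoint $X,Z$.

For strictly positive functions, this is exactly the condition $c_f\le c$. To restate it, define the *interaction* between a set and its complement:

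$$\lambda(Z)=f(Z)+f(\mathcal N\setminus Z)-f(\mathcal N)-f(\emptyset)\ge0.$$

**Proposition 1 (Interaction characterization).** *A normalized submodular $f$ has uniform curvature at most $c$ if and only if $\lambda(Z)\le cf(Z)$ for all $Z$. In that case $f\ge0$.*

*Proof.* By submodularity, the left side of (1) is smallest at $X=\mathcal N\setminus Z$, where (1) reads $\lambda(Z)\le cf(Z)$. Non-negativity follows from $\lambda\ge0$. ∎

**Example 1.** Suppose that every cut of a directed graph carries at most $\beta$ times as much weight in one direction as in the other. Then its cut function has uniform curvature at most $1+\beta$.

**Notation.** The multilinear extension $F(x)$ is the expected value of $f$ on a set containing each $i$ independently with probability $x_i$. The concave closure $f^+(x)$ is the largest expected value over all distributions with marginals $x$. For the level sets $H_\theta=\{i:x_i\ge\theta\}$, put

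$$L(x)=\int_0^1 f(H_\theta)\,d\theta,\qquad D(x)=F(x)-L(x),\qquad W(x)=\int_0^1\lambda(H_\theta)\,d\theta .$$

Here $L$ is the Lovász extension. We use three standard properties [3, 14], none of which needs normalization or a sign condition.

- **(P1)** $F(y\vee z)+F(y\wedge z)\le F(y)+F(z)$.
- **(P2)** If $y\le z$ or $z\le y$, then $F(z)\le F(y)+\langle\nabla F(y),z-y\rangle$.
- **(P3)** Order $\mathcal N$ by decreasing $x_i$, and let $w_i$ be the marginal of $i$ to its predecessors. The *residual* $g(S)=f(S)-f(\emptyset)-\sum_{i\in S}w_i$ is submodular and non-negative, and it vanishes on every prefix of the order.

Let $G$ be the multilinear extension of the residual. Level sets are prefixes, so

$$L(x)=f(\emptyset)+\langle w,x\rangle,\qquad D(x)=G(x)\ge0,\qquad \lambda(H_\theta)=g(\mathcal N\setminus H_\theta).\tag{2}$$

In particular, $L\le F$ for every submodular function.

### 2.2 Optimality of Greedy with Pruning

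Greedy curvature constrains $f$ only along one path. We lead greedy down such a path using the classical tight example of Conforti and Cornuéjols [8], and use negative values to hide the optimum from every other algorithm.

**Theorem 1 (Trajectory lower bound).** *Fix $c\ge1$ and $\varepsilon\in(0,1)$. Achieving ratio $(1-e^{-c})/c+\varepsilon$ on all cardinality-constrained instances with $c_g=c$ requires $2^{\Omega(\varepsilon n)}$ queries.*

*Proof.* Take $k>c$ large and $r=\lfloor\varepsilon k/2\rfloor\ge1$. The ground set consists of $A=\{a_1,\dots,a_k\}$, followed in the order by a set $B$ of size $2k$. Give $a_i$ the weight $\frac1k(1-c/k)^{i-1}$, and let $\mu(S)$ be the total weight of $S\cap A$. For $O\subseteq B$, define

$$f_O(S)=\mu(S)+\bigl(1-c\mu(S)\bigr)\frac{|S\cap B|}{k}-\pi_O(S\cap B),$$

where $\pi_O(Y)=2^{|Y|}$ if $|Y|>r$ and $Y\not\subseteq O$, and $\pi_O(Y)=0$ otherwise.

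*Submodularity.* The first two terms form a quadratic with non-positive cross coefficients. The support of $\pi_O$ is closed under supersets. So for distinct $i,j\notin Y$, if $\pi_O(Y+i)+\pi_O(Y+j)$ is nonzero, it is at most $2^{|Y|+2}=\pi_O(Y+i+j)$. Hence $\pi_O$ is supermodular and $f_O$ is submodular. It is also normalized, with positive singletons.

*The optimum.* Let $|O|=k$. We always have $1-c\mu(S)\ge(1-c/k)^k>0$. A feasible $S$ with $|S\cap B|<k$ therefore has value strictly below $1-(c-1)\mu(S)\le1$. Every $k$-subset of $B$ other than $O$ is penalized. Thus $O$ is the unique optimum, with value $1$.

*The trajectory.* At $A_i=\{a_1,\dots,a_i\}$, the largest marginal is $\frac1k(1-c/k)^i$, attained by $a_{i+1}$ and by all elements of $B$. Greedy selects $a_{i+1}$ and prunes nothing. Since

$$f_O(O\cup A_i)-f_O(O)=(1-c)\mu(A_i)=(1-c)f_O(A_i),$$

we have $c_g=c$.

*Indistinguishability.* Choose $O$ uniformly among the $k$-subsets of $B$. For fixed $S$, the values $f_O(S)$ and $f_\emptyset(S)$ differ only if $|S\cap B|>r$ and $S\cap B\subseteq O$. This has probability at most $2^{-r}$.

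Fix the random bits of a $Q$-query algorithm and run it on $f_\emptyset$. With probability at least $1-(Q+1)2^{-r}$, the two functions agree on all its queries and on its output, so its run on $f_O$ is the same. Under $f_\emptyset$, a feasible set has negative value if $|S\cap B|>r$, and value at most $\mu(A)+r/k$ otherwise. The expected output value on $f_O$ is therefore at most

$$\frac{1-(1-c/k)^k}{c}+\frac\varepsilon2+(Q+1)2^{-r}.$$

For $Q\le2^{r/2}$ and large $k$, this is below $(1-e^{-c})/c+\varepsilon$. ∎

## 3 Beyond Down-Closedness: the Square-Root Guarantee

To do better, an algorithm must use curvature away from the greedy trajectory. We use it on the level sets of a fractional solution.

### 3.1 The Square-Root Inequality

**Theorem 2 (Square-root inequality).** *Let $f$ be any submodular function, $x\in[0,1]^{\mathcal N}$, and $m>0$. The vector $d=d(x,m)$ defined in (8) satisfies, for every $O\subseteq\mathcal N$,*

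$$f(O)\le L(x)+\Bigl(6+\frac m2\Bigr)D(x)+\frac{W(x)}m+\langle d,\mathbf 1_O-x\rangle.\tag{3}$$

*Consequently,*

$$f^+(x)\le L(x)+6D(x)+\sqrt{2D(x)W(x)}.\tag{4}$$

**Proof idea.** Fix a level set $H$. Add the elements outside $H$ at rates $x_i$, with $H$ itself absent. Up to terms linear in $\mathbf 1_O-x$, the residual grows at time $\xi$ at rate at least $g(O)-\xi D-O(D)$. These gains add up to roughly $g(O)^2/(2D)$. They cannot much exceed $g(\mathcal N\setminus H)=\lambda(H)$.

*Proof.* Let $g,G$ be as in (P3), and write $D=D(x)$ and $o=\mathbf 1_O$. Draw $\theta\in(0,1)$ and $\xi\in(0,m)$ independently and uniformly, and put $H=H_\theta$. We write each vector as a pair, listing first its coordinates in $H$ and then those outside $H$. Let

$$x=(a,b),\qquad o=(s,t),\qquad v=v_\xi=1-(1-b)e^{-\xi b},$$

where all operations are coordinatewise. By (P3) and (2),

$$G\ge0,\qquad G(1,0)=G(1,1)=0,\qquad G(0,1)=\lambda(H).$$

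*Step 1 (three estimates).* If $0\le z\le x$, then (P2) gives $0\le G(x-z)\le D-\langle\nabla G(x),z\rangle$. Thus

$$\langle\nabla G(x),z\rangle\le D\qquad\text{whenever }0\le z\le x.\tag{5}$$

We have $0\le v_\xi-b=(1-b)(1-e^{-\xi b})\le\xi b$. Applying (P2), and (5) with $z=(0,v_\xi-b)/\xi$, gives

$$G(a,v_\xi)\le(1+\xi)D\qquad\text{for all }\xi>0.\tag{6}$$

Finally, (P1) gives $G(1,y)+G(u,0)\le G(u,y)+G(1,0)$, so

$$G(1,y)\le G(u,y)\qquad\text{for all }u,y.\tag{7}$$

*Step 2 (decomposition).* Each of the following is an instance of (P1):

$$\begin{aligned}
G(s,t)+G(s\wedge a,0)&\le G(s\wedge a,t)+G(s,0),\\
G(a,t\vee v)+G(s\wedge a,t)&\le G(s\wedge a,t\vee v)+G(a,t),\\
G(s\wedge a,t\vee v)+G(0,v)&\le G(0,t\vee v)+G(s\wedge a,v),\\
G(1,t\vee v)+G(a,v)&\le G(a,t\vee v)+G(1,v),\\
G(1,t\vee b)+G(a,t)&\le G(a,t\vee b)+G(1,t).
\end{aligned}$$

Add them and cancel the four terms common to both sides. Then drop the non-negative terms $G(s\wedge a,0)$, $G(1,t\vee v)$, and $G(1,t\vee b)$ from the left. The result is $g(O)\le E_1+E_2+E_3+E_4$, where

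$$\begin{aligned}
E_1&=G(s,0)+G(1,t), & E_2&=G(a,t\vee b),\\
E_3&=G(s\wedge a,v)-G(a,v)+G(1,v), & E_4&=G(0,t\vee v)-G(0,v).
\end{aligned}$$

*Step 3 (terms controlled at $x$).* We have $E_1=g(H_\theta\cap O)+g(H_\theta\cup O)$, and these two sets are the level sets of $x\wedge o$ and $x\vee o$. The Lovász extension of $g$ is at most $G$, so (P2) yields

$$\mathbb E[E_1]\le G(x\wedge o)+G(x\vee o)\le2D+\langle\nabla G(x),o-x\rangle.$$

Next, apply (P2), and then (5) with $z=(0,b(1-b))$:

$$E_2\le D+\sum_{i\notin H}o_i(1-x_i)\,\partial_iG(x)\le2D+\sum_{i\notin H}(o_i-x_i)(1-x_i)\,\partial_iG(x).$$

*Step 4 (the term that grows with $\xi$).* By (P2),

$$\begin{aligned}
G(s\wedge a,v)-G(a,v)&\le\sum_{i\in H}(o_i-1)x_i\,\partial_iG(a,v)\\
&=\sum_{i\in H}(o_i-x_i)x_i\,\partial_iG(a,v)-\sum_{i\in H}x_i(1-x_i)\,\partial_iG(a,v).
\end{aligned}$$

The vector $a'=a+a(1-a)$ lies between $a$ and $1$. By (P2) and (7),

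$$-\sum_{i\in H}x_i(1-x_i)\,\partial_iG(a,v)\le G(a,v)-G(a',v)\le G(a,v)-G(1,v).$$

Combining these with (6),

$$E_3\le(1+\xi)D+\sum_{i\in H}(o_i-x_i)x_i\,\partial_iG(a,v).$$

*Step 5 (the term that telescopes).* Since $\frac{d}{d\xi}v_\xi=b(1-v_\xi)$, (P2) gives

$$E_4\le\sum_{i\notin H}o_i(1-v_i)\,\partial_iG(0,v)=\frac{d}{d\xi}G(0,v_\xi)+\sum_{i\notin H}(o_i-x_i)(1-v_i)\,\partial_iG(0,v).$$

The integral of the derivative over $[0,m]$ is

$$\begin{aligned}
G(0,v_m)-G(0,b)&\le\lambda(H)+G(1,v_m)-G(0,b)&&\text{by (P1) for }(0,1),(1,v_m)\\
&\le\lambda(H)+G(1,v_m)-G(1,b)&&\text{by (7)}\\
&\le\lambda(H)+G(a,v_m)-G(a,b)&&\text{by (P1) for }(a,v_m),(1,b)\\
&\le\lambda(H)+mD&&\text{by (6)}.
\end{aligned}$$

The derivative therefore has expectation at most $W(x)/m+D$.

*Assembly.* Define

$$d=\nabla F(x)+\mathbb E_{\theta,\xi}[h],\qquad
h_i=\begin{cases}x_i\,\partial_iG(a,v),&i\in H,\\ (1-x_i)\,\partial_iG(x)+(1-v_i)\,\partial_iG(0,v),&i\notin H.\end{cases}\tag{8}$$

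This vector does not depend on $O$. Since $\nabla F=w+\nabla G$ and $\mathbb E\xi=m/2$, Steps 2–5 give

$$g(O)\le\Bigl(2+2+1+\frac m2+1\Bigr)D+\frac{W(x)}m+\langle d-w,o-x\rangle.$$

By (2), $f(O)=L(x)+\langle w,o-x\rangle+g(O)$, which proves (3). Averaging (3) over any distribution with marginals $x$ removes the linear term. Taking the infimum over $m$ gives (4). ∎

### 3.2 Level-Set Ascent

Let $\mathcal I\subseteq2^{\mathcal N}$ be any nonempty family over which linear functions, with weights of either sign, can be maximized. Put $\mathcal P=\operatorname{conv}\{\mathbf 1_S:S\in\mathcal I\}$.

Inequality (3) says that either $x$ already accounts for the optimal value, or $d$ points toward the optimum. *Level-set ascent* (Appendix B) takes projected steps along $d$. Converting an inequality of this form into an algorithm is a known technique [16, 21]; the new ingredient is Theorem 2.

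Let $\Delta$ be the largest absolute marginal of an element. By submodularity, it can be computed with $O(n)$ queries.

**Theorem 3 (OPT-free certificate).** *Let $f$ be any submodular function and $\varepsilon\in(0,1)$. In time $\operatorname{poly}(n,1/\varepsilon)$, level-set ascent returns $x\in\mathcal P$ and a number $U$ such that, with probability at least $1-\varepsilon$,*

$$\mathrm{OPT}\le U\le L(x)+6D(x)+\sqrt{2D(x)W(x)}+\varepsilon\Delta.$$

*If $L(x)\ge0$ and $W(x)\le\kappa L(x)$ for some $\kappa\ge0$, the right side is at most $\bigl(\sqrt{\kappa/2}+6\bigr)F(x)+\varepsilon\Delta$.*

When $L(x)>0$, the *level-set curvature* $W(x)/L(x)$ plays the role that $c_g$ plays for greedy. Unlike $c_g$, it does not involve an optimal solution. It is determined by the values of the level sets and their complements.

**Theorem 4 (Square-root guarantee).** *Let $f$ have uniform curvature at most $c$; for example, let $f$ be strictly positive with $c_f\le c$. In time $\operatorname{poly}(n,1/\varepsilon)$, without knowing $c$, one can compute a random $x\in\mathcal P$ with*

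$$\mathbb E[F(x)]\ge\frac{1-\varepsilon}{\sqrt{c/2}+6}\,\mathrm{OPT}.$$

*If $\mathcal I$ is the family of bases of a matroid, one can compute a base with the same guarantee.*

**Proof idea.** Proposition 1 gives $W\le cL$ everywhere, so Theorem 3 applies with $\kappa=c$. Once the coordinates that are constant on $\mathcal P$ are fixed, a central point of $\mathcal P$ absorbs the additive error. Appendix C proves both theorems.

### 3.3 A Matching Lower Bound

In the proof of Theorem 2, the gain per unit time is allowed to decay linearly. A tight instance should behave in the same way, so we start from a function with linearly decreasing marginals. For integers $k\ge M\ge3$, let

$$\sigma(j)=\max\{M-j,0\},\qquad\phi(j)=\sum_{i=0}^{j-1}\sigma(i),\qquad R=\max_j\phi(j)=\frac{M(M+1)}2.$$

For a subset $S$ of $V=\{p_1,\dots,p_k,q_1,\dots,q_k\}$, put $X=\{j:p_j\in S\}$ and $Y=\{j:q_j\notin S\}$. Define

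$$\psi(S)=\phi(|X|)+\phi(|Y|)-\phi(|X\cup Y|).$$

This is a submodular mutual information in the sense of [12], with one argument complemented. Let $\Psi$ be its multilinear extension. Let $x^\circ$ equal $1/k$ on each $p_j$ and $1-1/k$ on each $q_j$.

**Lemma 1 (Mutual-information instance).** *The function $\psi$ is submodular and takes values in $[0,R]$. It equals $M$ whenever $X=Y=\{j\}$. Moreover, $\psi^+(x^\circ)\ge M$ and $\Psi(x^\circ)\le1+R/k$.*

*Proof.* For $j\notin X$, the marginal of $p_j$ is

$$\sigma(|X|)-\mathbf 1[j\notin Y]\,\sigma(|X\cup Y|).$$

Adding some $q_i$ shrinks $Y$, which can only increase the subtracted term. Adding some $p_i$ with $i\ne j$ lowers the first term by $\mathbf 1[|X|<M]$. It lowers the subtracted term by at most $\mathbf 1[|X\cup Y|<M]$, which is no larger. So every second difference involving some $p_j$ is non-positive.

The second difference for $q_i,q_j$ is a second difference in $Y$, because the two sign changes cancel. It is non-positive by the symmetry between $X$ and $Y$.

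Since $\phi$ is monotone and subadditive, $0\le\psi\le\phi(|X|)\le R$. The $k$ sets with $X=Y=\{j\}$ have value $\phi(1)=M$, and their indicator vectors average to $x^\circ$.

If $X$ and $Y$ are disjoint, then

$$\psi(S)=\sum_{i=0}^{|X|-1}\bigl(\sigma(i)-\sigma(i+|Y|)\bigr)\le|X||Y|.$$

Under independent sampling from $x^\circ$, we have $\mathbb E[|X||Y|]=1$ and $\Pr[X\cap Y\ne\emptyset]\le1/k$. This gives the last claim. ∎

**Remark 1 (Sharpness of Theorem 2).** The function $\psi$ vanishes on $\emptyset$, on $\{q_1,\dots,q_k\}$, and on $V$, which are the level sets of $x^\circ$. Hence $L=0$, $D\le1+R/k$, and $W\le R$ at $x^\circ$. Let $k\to\infty$ and then $M\to\infty$. This shows that the constant $2$ under the root in (4) cannot be lowered, whatever constant replaces $6$.

**Theorem 5 (Square-root lower bound).** *For every $c>2$ there is $\gamma>0$ such that the following holds for infinitely many $n$. No algorithm making at most $e^{\gamma n}$ queries achieves ratio $\sqrt{2/c}$ for all strictly positive submodular functions with $c_f\le c$ over the bases of a two-part partition matroid. The same holds for algorithms that output a point of the base polytope, evaluated by $F$.*

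**Proof idea.** Adding $R/(c-1)$ to the value of every nonempty set gives $\psi$ curvature at most $c$. For $M=\lceil\sqrt{2c}\,\rceil$, the optimum still exceeds the value at $x^\circ$ by a factor greater than $\sqrt{c/2}$. Vondrák's smoothing lemma hides the optimum while nearly preserving the range of $\psi$. Appendix C gives the full proof.

Definition 1 places no condition on sets $Z$ of non-positive value. The next example shows why Theorem 4 uses Definition 2.

**Proposition 2 (Bounded $c_f$ alone does not suffice).** *For integers $r\ge1$ and $n\ge r+2$, and any $Q$-query algorithm, there is a normalized submodular $f$ with $c_f\le2r+1$ on which the algorithm has ratio at most $(Q+1)/\binom nr$ under the constraint $|S|=n-r$.*

See Appendix C for the proof.

## 4 Applications

### 4.1 The Correlation Gap

The ratio $f^+(x)/F(x)$ measures the loss from replacing a correlated distribution by independent sampling. It is at most $e/(e-1)$ for non-negative monotone functions [3] and is unbounded without monotonicity.

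**Corollary 1.** *For $c>2$, the supremum of $f^+(x)/F(x)$ over strictly positive submodular $f$ with $c_f\le c$ and points $x\ne0$ lies between $\sqrt{c/2}$ and $\sqrt{c/2}+6$.*

*Proof.* The upper bound follows from (4), $W\le cL$, and $2\sqrt{DL}\le F$. For the lower bound, add $R/(c-1)$ to $\psi$ on nonempty sets and let $k\to\infty$. Steps 1 and 2 of the proof of Theorem 5 verify the ratio and the curvature. ∎

### 4.2 Bounded Objectives

Although matroid bases admit no constant ratio, Theorem 3 identifies the best guarantee for a bounded objective with a small optimum. No curvature assumption is needed.

**Corollary 2.** *Consider submodular $f:2^{\mathcal N}\to[0,1]$ over matroid bases, with $\mathrm{OPT}\ge\omega$. As $\omega\to0$, the best expected value that polynomially many queries can guarantee is $(\frac12\pm o(1))\,\omega^2$.*

*Proof.* Here $\lambda(Z)\le1+f(Z)$, so $W\le1+F$. Also $L\ge0$ and $\Delta\le1$. Theorem 3 with $\varepsilon=\omega^2$ gives, with probability at least $1-\omega^2$,

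$$\omega\le\sqrt{2F(x)}+8F(x)+\omega^2.$$

Hence either $F(x)\ge\omega^2$ or $\sqrt{2F(x)}\ge\omega-9\omega^2$. Now round as in Theorem 4.

Conversely, let $M$ be the largest integer with $M/R=2/(M+1)>\omega$. Run Step 3 of the proof of Theorem 5 on the objective $\widehat\Psi(y(S))/(R+\eta)$. For small $\eta$, its optimum is at least $\omega$. The bound on the algorithm's value can be made arbitrarily close to $1/R=(\frac12+o(1))\,\omega^2$. ∎

## 5 Discussion and Conclusion

Greedy with pruning extracts everything that its trajectory curvature can guarantee. Global curvature of a strictly positive function carries more information. It can replace down-closedness, and the optimal loss over matroid bases is $\sqrt{c/2}$ up to an additive constant.

Our bounds are aimed at large curvature. For $c$ near $2$ the additive $6$ dominates, and the specialized guarantee for symmetric functions [13] is stronger. For non-negative objectives under down-closed constraints, the curvature-free guarantees of [1, 6] are stronger than Theorem 4.

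Three questions remain: (i) the exact threshold over matroid bases for each fixed $c$; (ii) an analogue of Theorem 1 for the fractional trajectory curvature of [7]; and (iii) a fast combinatorial algorithm with a square-root guarantee.

## References

[1] V. Aggarwal and D. Du. A $(2\sqrt3-3)$-approximation for online and offline non-monotone DR-submodular maximization. arXiv:2610.21072.

[2] V. Aggarwal and Y. Lu. Geometry-dependent online and offline approximation for non-monotone DR-submodular maximization. arXiv:2610.00545.

[3] G. Calinescu, C. Chekuri, M. Pál, and J. Vondrák. Maximizing a monotone submodular function subject to a matroid constraint. *SIAM J. Comput.*, 2011. See also the IPCO 2007 version.

[4] C. Chekuri and V. Livanos. On submodular prophet inequalities and correlation gap. arXiv:2107.03662.

[5] C. Chekuri, J. Vondrák, and R. Zenklusen. Submodular function maximization via the multilinear relaxation and contention resolution schemes. *SIAM J. Comput.*, 2014.

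[6] S. Chen, Y. Gao, K. Lin, X. Sun, and J. Zhang. The optimal approximation threshold for nonnegative DR-submodular maximization under down-closed convex constraints. arXiv:2612.50790.

[7] Y. Chen and A. Kuhnle. Curvature beyond positivity: Greedy guarantees for arbitrary submodular functions. arXiv:2605.07902.

[8] M. Conforti and G. Cornuéjols. Submodular set functions, matroids and the greedy algorithm. *Discrete Appl. Math.*, 1984.

[9] U. Feige, V. Mirrokni, and J. Vondrák. Maximizing non-monotone submodular functions. *SIAM J. Comput.*, 2011.

[10] M. Feldman, J. Naor, and R. Schwartz. A unified continuous greedy algorithm for submodular maximization. *FOCS*, 2011.

[11] T. Friedrich, A. Göbel, F. Neumann, F. Quinzan, and R. Rothenberger. Greedy maximization of functions with bounded curvature under partition matroid constraints. *AAAI*, 2019.

[12] R. Iyer, N. Khargonkar, J. Bilmes, and H. Asnani. Submodular combinatorial information measures with applications in machine learning. *ALT*, 2021.

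[13] J. Lee, V. Mirrokni, V. Nagarajan, and M. Sviridenko. Maximizing nonmonotone submodular functions under matroid or knapsack constraints. *SIAM J. Discrete Math.*, 2010.

[14] L. Lovász. Submodular functions and convexity. In *Mathematical Programming: The State of the Art*, 1983.

[15] L. Mualem and M. Feldman. Resolving the approximability of offline and online non-monotone DR-submodular maximization over general convex sets. *AISTATS*, 2023.

[16] M. Pedramfar and V. Aggarwal. From linear to linearizable optimization. *NeurIPS*, 2024.

[17] A. Rubinstein and S. Singla. Combinatorial prophet inequalities. *SODA*, 2017.

[18] M. Sviridenko, J. Vondrák, and J. Ward. Optimal approximation for submodular and supermodular optimization with bounded curvature. *Math. Oper. Res.*, 2017.

[19] J. Vondrák. Submodularity and curvature: The optimal algorithm. *RIMS Kôkyûroku Bessatsu*, 2010.

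[20] J. Vondrák. Symmetry and approximability of submodular maximization problems. *SIAM J. Comput.*, 2013. arXiv:1110.4860.

[21] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.

## A Additional Related Work

**Curvature lower bounds.** The closest predecessor of Theorem 1 is Vondrák's proof that $(1-e^{-c})/c$ is optimal for monotone functions whose curvature *with respect to the optimum* is $c\le1$ [19]. Friedrich et al. [11] analyze greedy on non-monotone functions under an element-wise notion of curvature.

**Constraints that are not down-closed.** Lee et al. [13] obtain $1/3-\varepsilon$ for symmetric functions over matroid bases. For fractional base packing number $\nu\le2$, Vondrák [20] obtains $\frac12(1-1/\nu)-o(1)$. Over general convex sets, the optimal ratio in terms of $h=\min_{x\in\mathcal P}\|x\|_\infty$ is $(1-h)/4$ [15]. Theorem 5 uses the same matroid and symmetry group as Vondrák's instance, whose objective is the cut function of disjoint arcs. Shifting that objective gives a lower bound of about $\sqrt c/2$. The mutual-information objective is what reaches the optimal constant.

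**Linear comparisons.** Inequalities of the form (3) are instances of upper-linearization [16], which underlies the recent progress on down-closed constraints [1, 2, 6]. Those algorithms output a point below the current iterate, which is unavailable here. In the proof of Theorem 2, the bound on $E_1$ uses the local-search inequality of [5], and $v_\xi$ follows the measured update of [10].

**Correlation gaps.** Rubinstein and Singla [17] and Chekuri and Livanos [4] bound non-monotone correlation gaps by allowing elements to be discarded or by bounding $\|x\|_\infty$. Corollary 1 does neither.

## B Level-Set Ascent: Pseudocode

If $\Delta=0$, then $f$ is constant and there is nothing to do. Otherwise rescale so that $\Delta=1$.

**Algorithm 1.** Set $\eta=(\varepsilon/50)^2/n$ and $T=\lceil\eta^{-2}\rceil$, and choose any $x_1\in\mathcal P$. For $t=1,\dots,T$:

1. Compute $L(x_t)$ and $\widehat W_t=W(x_t)+\eta$ exactly.
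2. Estimate $D(x_t)$ within $\eta$ by sampling the residual. Add $2\eta$ to obtain $\widehat D_t$.
3. Set $m_t=\sqrt{2\widehat W_t/\widehat D_t}$ and $U_t=L(x_t)+6\widehat D_t+\sqrt{2\widehat D_t\widehat W_t}$.
4. By sampling, compute $\widehat d_t$ with $\|\widehat d_t-d(x_t,m_t)\|_\infty\le\eta$.
5. Set $z=x_t+\eta\widehat d_t$ and $x'=x_t$. While linear optimization finds a vertex $y$ of $\mathcal P$ with $\langle z-x',y-x'\rangle>\eta^2$, take the Frank–Wolfe step $x'\gets x'+(\eta^2/n)(y-x')$. Then set $x_{t+1}=x'$.

Return $x=x_t$ and $U=U_t+\varepsilon/2$ for the index $t$ maximizing $U_t$.

## C Deferred Proofs

### Proof of Theorem 3

*Step 1 (running time).* With $\Delta=1$, the marginals of the residual lie in $[-2,2]$, and both $g$ and $\lambda$ take values in $[0,2n]$. To sample (8), draw $\theta$ and $\xi$, and replace each partial derivative by a marginal at a random set. This costs $O(n)$ queries and gives an unbiased estimate with entries in $[-5,5]$. By Hoeffding's inequality and a union bound, polynomially many samples make all estimates accurate with probability at least $1-\varepsilon$. Assume from now on that they are.

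Each Frank–Wolfe step lowers $\|z-x'\|^2$ by at least $2\eta^4/n-\eta^4/n=\eta^4/n$. The initial value is at most $25n\eta^2$, so the loop takes at most $25n^2/\eta^2$ steps.

*Step 2 (validity of $U$).* Let $o$ be the indicator of an optimal set. The stopping rule gives $\langle z-x_{t+1},o-x_{t+1}\rangle\le\eta^2$, so

$$\|x_{t+1}-o\|^2\le\|z-o\|^2+2\eta^2\le\|x_t-o\|^2-2\eta\langle\widehat d_t,o-x_t\rangle+27n\eta^2.$$

Summing over $t$, some index satisfies

$$\langle\widehat d_t,o-x_t\rangle\le\frac{n}{2\eta T}+\frac{27}{2}n\eta\le14n\eta.$$

For that index, $\langle d(x_t,m_t),o-x_t\rangle\le15n\eta\le\varepsilon/2$. Since $\widehat D_t\ge D(x_t)$ and $\widehat W_t\ge W(x_t)$, inequality (3) gives $\mathrm{OPT}\le U_t+\varepsilon/2\le U$.

*Step 3 (quality of $U$).* At the returned point, $\widehat D\le D+3\eta$ and $\widehat W=W+\eta$. Thus $\widehat D\widehat W\le DW+11n\eta$, and

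$$U\le L+6D+\sqrt{2DW}+18\eta+\sqrt{22n\eta}+\varepsilon/2.$$

Here $18\eta+\sqrt{22n\eta}\le23\sqrt{n\eta}<\varepsilon/2$, as required.

Finally, suppose $L\ge0$ and $W\le\kappa L$. Then $L+6D\le6F$ and $\sqrt{2DW}\le\sqrt{2\kappa DL}\le\sqrt{\kappa/2}\,F$. ∎

### Proof of Theorem 4

*Step 1 (constant coordinates).* Maximize and minimize each coordinate over $\mathcal I$. This yields $2n$ feasible sets. It also identifies the set $K$ of elements in every feasible set, and the set $J$ of elements in some but not all. If $J=\emptyset$, return $K$.

Otherwise work on the ground set $J$ with $f'(Z)=f(K\cup Z)\ge0$. For $Z\subseteq J$ and $Y=J\setminus Z$, submodularity gives

$$f(K\cup Y)-f(K)\le f(Y),\qquad f(Y)-f(K\cup J)\le f\bigl(\mathcal N\setminus(K\cup Z)\bigr)-f(\mathcal N).$$

The interaction of $f'$ therefore satisfies

$$\lambda'(Z)=f(K\cup Z)+f(K\cup Y)-f(K\cup J)-f(K)\le\lambda(K\cup Z)\le cf'(Z).$$

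So Theorem 3 applies to $f'$ with $\kappa=c$.

*Step 2 (a central point).* Let $\bar x$ be the average of the $2n$ feasible sets, restricted to $J$. Its coordinates lie in $[\frac1{2n},1-\frac1{2n}]$. We use the two-part sampling argument of [9]. Fix $S\subseteq J$, and apply $L\le F$ first in the coordinates of $S$ and then in those of $J\setminus S$. With $H_\theta$ denoting the level sets of $\bar x$,

$$F'(\bar x)\ge\int_0^1\!\!\int_0^1 f'\bigl((H_\theta\cap S)\cup(H_{\theta'}\setminus S)\bigr)\,d\theta\,d\theta'\ge\frac{f'(S)}{4n^2}.$$

The last step holds because the integrand is non-negative, and equals $f'(S)$ when $\theta<\frac1{2n}$ and $\theta'>1-\frac1{2n}$. Hence every marginal of $f'$ has absolute value at most $4n^2F'(\bar x)$.

*Step 3 (assembly).* Put $\rho=\sqrt{c/2}+6$ and run Algorithm 1 with accuracy $\varepsilon/(8n^2)$. With probability at least $1-\varepsilon/2$, its output $x$ satisfies

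$$\mathrm{OPT}\le\rho F'(x)+\tfrac\varepsilon2F'(\bar x).$$

Return $\bar x$ with probability $\varepsilon/2$ and $x$ otherwise, restoring the fixed coordinates. Since $F'\ge0$ and $\rho\ge1$, the expected value is at least $(1-\varepsilon/2)^2\,\mathrm{OPT}/\rho\ge(1-\varepsilon)\,\mathrm{OPT}/\rho$.

For matroid bases, use randomized pipage rounding [3; 20, Appendix B]. In polynomial time and without value queries, it converts a point $x$ of the base polytope into a base $S$ with $\mathbb E f(S)\ge F(x)$ for every submodular $f$. ∎

### Proof of Theorem 5

We use the following published result.

**Lemma 2 (Vondrák [20, Lemmas 3.1 and 3.2]).** *Let $\psi:2^V\to\mathbb R_{\ge0}$ be submodular and invariant under a group of permutations of $V$. Let $\Psi$ be its multilinear extension, and let $\bar y$ denote the average of $y$ under the group. For every $\eta>0$ there are $\delta>0$ and $\widehat\Psi:[0,1]^V\to\mathbb R_{\ge0}$ such that:*

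1. *$|\widehat\Psi-\Psi|\le\eta$ everywhere;*
2. *$\widehat\Psi(y)=\widehat\Psi(\bar y)$ whenever $\|y-\bar y\|^2\le\delta$;*
3. *for any disjoint sets $(C_u)_{u\in V}$ of common size $\ell$, the function $S\mapsto\widehat\Psi(y(S))$ is submodular, where $y(S)_u=|S\cap C_u|/\ell$.*

*Step 1 (parameters).* Put $r=\sqrt{c/2}>1$ and $M=\lceil2r\rceil=2r+z$, where $0\le z<1$. Expanding gives

$$2(c-1)(M-r)-(r-1)M(M+1)=2r^2+z(3-z)r-z(1-z)>0.$$

With $\tau_0=R/(c-1)$, this says that $(\tau_0+M)/(\tau_0+1)>r$. We can therefore fix $k$ large and $\eta$ small so that $\tau=(R+\eta)/(c-1)$ satisfies

$$\tau+1+R/k+2\eta<\sqrt{2/c}\,(\tau+M-\eta).\tag{9}$$

Apply Lemma 2 to the function $\psi$ of Lemma 1, with the group that permutes the indices of the $p_j$ and the $q_j$ simultaneously.

*Step 2 (the instance and its curvature).* The ground set has two parts $\mathcal N_p$ and $\mathcal N_q$, each of size $k\ell$. A base contains $\ell$ elements of $\mathcal N_p$ and $(k-1)\ell$ elements of $\mathcal N_q$. Partition $\mathcal N_p$ uniformly at random into clusters $C_{p_1},\dots,C_{p_k}$ of size $\ell$, and do the same for $\mathcal N_q$. Define

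$$f(\emptyset)=0,\qquad f(S)=\tau+\widehat\Psi(y(S))\quad\text{for }S\ne\emptyset.$$

Lowering the value of the empty set preserves submodularity, so $f$ is submodular. On nonempty sets its values lie in $[\tau,\tau+R+\eta]=[\tau,c\tau]$. For disjoint nonempty $X,Z$, it follows that

$$f(X\cup Z)-f(X)\ge(1-c)\tau\ge(1-c)f(Z).$$

Inequality (1) is immediate when $X=\emptyset$. Thus $f$ is strictly positive and $c_f\le c$. The base $C_{p_1}\cup C_{q_2}\cup\dots\cup C_{q_k}$ shows that $\mathrm{OPT}\ge\tau+M-\eta$.

*Step 3 (indistinguishability).* The vector $\overline{y(S)}$ depends only on $|S\cap\mathcal N_p|$ and $|S\cap\mathcal N_q|$, and it equals $x^\circ$ for every base. Define $f_0$ like $f$, with $\overline{y(S)}$ in place of $y(S)$. Then $f_0$ does not depend on the partition. By Lemma 1, every base has $f_0$-value at most $\tau+1+R/k+\eta$.

Fix $S$. By Hoeffding's inequality for sampling without replacement, each of the $2k$ coordinates of $y(S)-\overline{y(S)}$ exceeds $\sqrt{\delta/(2k)}$ in absolute value with probability at most $2e^{-\delta\ell/k}$. Hence

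$$\Pr[f(S)\ne f_0(S)]\le4ke^{-\delta\ell/k}.$$

Fix the random bits of a $Q$-query algorithm and run it on $f_0$. Its queries and its output are independent of the partition. If $f$ and $f_0$ agree on all of these sets, its run on $f$ is identical. Its expected value on $f$ is therefore at most

$$\tau+1+R/k+\eta+4kc\tau(Q+1)e^{-\delta\ell/k}.$$

Let $\gamma=\delta/(4k^2)$ and recall that $n=2k\ell$. For $Q\le e^{\gamma n}$ and large $\ell$, the last term is at most $\eta$. By (9), the algorithm has ratio below $\sqrt{2/c}$ on some partition. The fractional statement follows by pipage rounding, which makes no queries. ∎

### Proof of Proposition 2

Start with the function of $|S|$ whose values at sizes $0,1,\dots,n$ are

$$0,\ 1,\dots,1,\ 0,\ -1,\ -3,\dots,\ 1-2r,$$

where the second zero occurs at size $n-r$. Its increments are non-increasing, so it is submodular. Choose a uniformly random set $O$ of size $n-r$, and raise its value from $0$ to $1$.

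This change can violate $f(S+i)+f(S+j)\ge f(S)+f(S+i+j)$ only if $O=S$ or $O=S+i+j$. In the first case the original increments are $-1$ and $-2$. In the second, they are a non-negative number and $-1$. Both cases have slack at least $1$, so $f$ is submodular.

Every positive value equals $1$, and all values lie in $[1-2r,1]$. Hence $c_f\le2r+1$. All feasible sets other than $O$ have value $0$, and only the query $O$ distinguishes $f$ from the original function. A $Q$-query algorithm therefore outputs $O$ with probability at most $(Q+1)/\binom nr$. ∎
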